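\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Finite-communication protocols from $\psi$-epistemic theories\\
through a single random threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Montina showed that a hidden variable theory with finite mutual information $I$ between the
quantum state and the classical state yields a classical simulation of a quantum channel.
With shared randomness, and with the cost measured by the entropy of the message, the
simulation takes at most $I+2\log_2(I+1)+2\log_2e$ bits, and $I$ bits per run in the limit of
many parallel runs. His derivation rests on two coding theorems. We give a short,
self-contained proof with the same constants. The sender draws one random threshold and points
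to the first entry of a shared list of classical states whose likelihood ratio exceeds it. The
simulation is exact for almost every quantum state. It can be made exact for every state if the
prior is uniform and the set of measurements is unitarily invariant. The proof uses neither an
adaptive acceptance rule nor a Poisson process, and it allows continuous classical states and
unbounded likelihood ratios. The amortized bound of $1.28$ bits for projective measurements on
a qubit follows.
\end{abstract}
\maketitle

\textit{Introduction.}---
In a $\psi$-epistemic theory, a single system carries a classical state, the {\it ontic
state}, that reveals only part of the information needed to specify its quantum
state~\cite{harrigan}. Montina~\cite{montina} gave this partial information an operational
meaning. If the mutual information $I$ between the two states is finite, then preparation,
transmission and measurement can be simulated with shared randomness and about $I$ bits of
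classical communication. From the Kochen-Specker model~\cite{ks} he obtained an amortized cost
of $1.28$ bits for projective measurements on a qubit, below the earlier values of
$2.19$~\cite{cerf} and $1.85$ bits~\cite{toner}.

The work in that derivation is done by two results on the remote generation of a random
variable, an asymptotic one by Winter~\cite{winter} and a one-shot one by Harsha, Jain,
McAllester and Radhakrishnan~\cite{harsha}. In the latter, the sender transmits a position in
a shared list of samples. She selects it by a greedy rejection rule, whose acceptance
probabilities are recomputed after each rejection. Li and El~Gamal~\cite{li-elgamal} replaced
this rule with a race among the points of a Poisson process. The shortest proofs known to us
follow their route~\cite{li-pointwise,yehudayoff}. They rely on the marking and mapping
theorems for Poisson processes and on the law of the process conditioned on the winner. The
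bound $I+\log_2(I+2)+2$ obtained in this way~\cite{li-pointwise} is better than the one in
Ref.~\cite{montina}, except near $I=0$. Sharper bounds come from the Campbell or Mecke formula
combined with a further entropy inequality~\cite{flamich,li-optimal}. Ordinary rejection
sampling also works with a suitable code, but it needs a likelihood ratio that is
bounded~\cite{hill}, or at least has an integrable envelope~\cite{flamich}.

Here we show that the theorem of Ref.~\cite{montina}, including its constants, follows from a
more primitive protocol. The sender picks one set at random and reports the first sample that
falls into it. Exactness is a one-line identity, and the message is a geometric waiting time.
Its entropy is bounded by computing one area in the plane and applying the Jensen and Gibbs
inequalities. No coding theorem is used.

The ingredients have precedents. Writing a density as a mixture of its level sets is the idea
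of slice sampling~\cite{neal} and of layered quantization~\cite{hegazy}. The closest
construction is that of Ling and Li~\cite{ling}, who simulate additive noise by waiting for a
dither whose error falls into a random level set. Their level is shared by the two parties,
which is possible because its distribution does not depend on the input. Our point is that the
level can be kept private. The scheme then applies to any channel with finite $I$ and still
meets the required bound. We are not aware of an earlier proof along these lines. The known
estimates that enter the analysis are credited, and proved, where they occur.

We first recall ontological theories and the cost of a simulation. Then we state and prove the
theorem, and finally we apply it to the qubit.

\textit{Ontological theories.}---
An ontological theory assigns to each pure state $|\psi\rangle$ a probability measure
$\rho(dx|\psi)$ on a standard Borel space of ontic states $x$. To each measurement
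${\cal M}=\{\hat E_1,\hat E_2,\dots\}$ in a given set, it assigns outcome probabilities
$P(\hat E_i|x,{\cal M})$ such that
\be\label{born}
\int P(\hat E_i|x,{\cal M})\,\rho(dx|\psi)=\langle\psi|\hat E_i|\psi\rangle .
\ee
We fix a prior distribution of $\psi$ and denote by $\mu$ the resulting marginal distribution
of $x$.

Our only hypothesis on the theory is that the mutual information $I=I(X:\Psi)$ is finite. This
holds for the {\it completely $\psi$-epistemic} theories of Ref.~\cite{montina}, where $I$ is
the difference of two finite entropies. The hypothesis implies that there is a jointly
measurable likelihood ratio $r(x,\psi)$ such that
\be\label{ratio}
\rho(dx|\psi)=r(x,\psi)\,\mu(dx)
\ee
for almost every $\psi$. We measure $I$ in bits and write $J=I\ln2$ for its value in nats, so
that
\be\label{mutual}
J=\E_\psi\int r\ln r\,d\mu ,
\ee
where $\E_\psi$ is the average over the prior.

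\textit{Classical simulation of quantum channels.}---
Alice is given a description of $|\psi\rangle$, and Bob is given $\cal M$. They share a random
variable $\chi$ that is independent of $\psi$, and each may use private randomness. Alice sends
a discrete message $k$, and Bob must produce an outcome with the quantum probabilities. As in
Ref.~\cite{montina}, the cost $\cal C$ is the conditional Shannon entropy $H(k|\chi)$ in bits,
with $\psi$ drawn from the prior. When $N$ runs with independent states are simulated through
one joint message, the amortized cost ${\cal C}^{par}$ is the limit for large $N$ of the cost
divided by $N$.

We call a protocol {\it derived} from an ontological theory if, for almost every $\psi$, Bob
uses $k$ and $\chi$ to generate an ontic state with distribution $\rho(dx|\psi)$. He then draws
the outcome according to $P(\hat E_i|x,{\cal M})$, and Eq.~(\ref{born}) makes the simulation
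exact for those states. For $N$ parallel runs, he must generate the product of the $N$
distributions.

\textit{Communication cost from mutual information.}---
The result of Ref.~\cite{montina} can now be stated.

{\bf Theorem.} {\it Suppose that $I$ is finite. The infimum of the cost over derived protocols
satisfies
\be\label{one-shot}
I\le{\cal C}\le I+2\log_2(I+1)+2\log_2e ,
\ee
and the infimum of their amortized cost is
\be\label{parallel}
{\cal C}^{par}=I .
\ee
If the prior is uniform and the set of measurements is unitarily invariant, the same upper
bounds are achieved by protocols that are exact for every quantum state.}

We begin with the protocol. Fix a state $\psi$ satisfying Eq.~(\ref{ratio}). For $t>0$, define
\be
A_t=\{x: r(x,\psi)>t\},\qquad w(t)=\mu(A_t)\le1 .
\ee
A point $x$ belongs to $A_t$ for an interval of values of $t$ of length $r(x,\psi)$. Hence, for
every measurable set $B$,
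\be\label{layers}
\int_0^\infty\mu(B\cap A_t)\,dt=\int_B r\,d\mu=\rho(B|\psi).
\ee
In particular, $w$ is a probability density.

\begin{quote}
The shared variable $\chi$ is a list $x_1,x_2,\dots$ of independent samples from $\mu$. Alice
privately draws $t$ with density $w$ and sends the smallest $k$ such that $x_k\in A_t$. Bob
takes $x_k$ as the ontic state.
\end{quote}

Almost surely $w(t)>0$. Given $\psi$ and $t$, the index $k$ is geometric with mean $1/w(t)$,
and $x_k$ is distributed as $\mu$ conditioned on $A_t$. Thus, by Eq.~(\ref{layers}),
\be
\Pr(x_k\in B|\psi)=\int_{w>0} w(t)\frac{\mu(B\cap A_t)}{w(t)}\,dt=\rho(B|\psi),
\ee
and the protocol is exact.

We bound its cost in nats. From now on, $\E$ averages over all random variables, including
$\psi$. Let
\be
h=\E\ln\frac1{w(t)}\ge0 .
\ee
This is the mean of the channel simulation divergence of Goc and Flamich~\cite{goc}. We compare
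it first with $J$ and then with the entropy of $k$.

Exchanging the integrals as in Eq.~(\ref{layers}), we have, as in Ref.~\cite{goc},
\be\label{logt}
\E\ln t=\E_\psi\int\mu(dx)\int_0^{r(x,\psi)}\ln t\,dt=J-1 .
\ee
The exchange is legitimate because $w\le1$, so that the negative part of $\ln t$ is integrable.
Now draw an auxiliary number $u$ uniformly from $(0,w(t))$. Then $\E\ln(1/u)=1+h$. Given
$\psi$, the point $(t,u)$ is uniform in the region under the graph of $w$, which has unit area
and lies in the strip $t>0$, $0<u<1$. For $0\le\lambda<1$, put
\be
Z=\frac{t\,u^\lambda}{1-\lambda}.
\ee
For $c>0$, the part of the strip where $Z<c$ has area
$\int_0^1c(1-\lambda)u^{-\lambda}du=c$. Therefore $\Pr(Z<c)\le c$, and
\be
\E\ln\frac1Z\le\int_0^\infty\Pr(Z<e^{-s})\,ds\le1 .
\ee
By Eq.~(\ref{logt}), the left-hand side equals $1-J+\lambda(1+h)+\ln(1-\lambda)$. Thus,
\be\label{area}
\lambda(1+h)\le J-\ln(1-\lambda).
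\ee
The choice $\lambda=1-1/e$ shows that $h$ is finite, with
\be\label{rough}
1+h\le\frac{e}{e-1}(1+J)\le\sqrt e\,(1+J).
\ee
The choice $\lambda=h/(1+h)$ then gives
\be\label{fine}
h\le J+\ln(1+h).
\ee
(Li~\cite{li-optimal} obtained this last inequality through a cross-entropy computation.)

Next we turn to $k$. Its conditional mean is $1/w(t)$, so Jensen's inequality gives
$\E\ln k\le h$. As in Ref.~\cite{li-elgamal}, we apply Gibbs' inequality with the distribution
proportional to $n^{-1-\epsilon}$ on the positive integers, where $\epsilon>0$. Since
$\sum_nn^{-1-\epsilon}\le1+1/\epsilon$, we get $H(k)\le(1+\epsilon)h+\ln(1+1/\epsilon)$. With
$\epsilon=1/h$, or $\epsilon\to\infty$ if $h=0$, this reads
\be\label{zipf}
H(k)\le h+1+\ln(1+h).
\ee
Inserting Eq.~(\ref{fine}) and then Eq.~(\ref{rough}), we find
\be\label{final}
H(k)\le J+1+2\ln(1+h)\le J+2\ln(1+J)+2 .
\ee
As $H(k|\chi)\le H(k)$ and $J\le I$, division by $\ln2$ yields the upper bound in
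Eq.~(\ref{one-shot}).

The other statements are standard consequences. In any derived protocol, $\chi$ is independent
of $\psi$, and Bob generates $x$ from $(k,\chi)$. By data processing,
\be
H(k|\chi)\ge I(k:\Psi|\chi)=I(k,\chi:\Psi)\ge I(X:\Psi),
\ee
which is the lower bound. For $N$ parallel runs, we apply Eq.~(\ref{one-shot}) to the product
of $N$ copies of $(\psi,x)$, whose mutual information is $NI$. The optimal cost per run lies
between $I$ and
\be
I+\frac{2\log_2(NI+1)+2\log_2e}{N},
\ee
and Eq.~(\ref{parallel}) follows.

It remains to remove the null set of states where Eq.~(\ref{ratio}) may fail, for a uniform
prior and a unitarily invariant set of measurements. Let the parties also share a Haar-random
unitary $\hat U$, drawn independently for each run. They apply the protocol to the state
$\hat U|\psi\rangle$ and the measurement $\{\hat U\hat E_i\hat U^\dagger\}$, which leaves the
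quantum probabilities unchanged. For each fixed $\psi$, the rotated state avoids the null set
with probability one. For each fixed $\hat U$, the rotated prior is uniform, so the cost is the
same. This completes the proof.

\textit{Application.}---
The Kochen-Specker model~\cite{ks} describes projective measurements on a qubit. Its ontic
state is a unit vector $\vec x$, with density $\pi^{-1}\max(\vec v\cdot\vec x,0)$ on the sphere
when the Bloch vector is $\vec v$. A measurement along $\vec m$ returns the sign of
$\vec m\cdot\vec x$. For the uniform prior, $\mu$ is uniform and
\be
r(\vec x,\vec v)=4\max(\vec v\cdot\vec x,0).
\ee
The set $A_t$ is the spherical cap $\vec v\cdot\vec x>t/4$, and $w(t)=(4-t)/8$ for $0<t<4$.
Thus, Alice chooses a cap of random size around her Bloch vector and names the first shared
direction inside it.

Given $\vec v$, the cosine $z=\vec v\cdot\vec x$ has density $2z$ on $(0,1)$, so that
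\be
I=\int_0^12z\log_2(4z)\,dz=2-\frac1{2\ln2}<1.28\text{ bits}.
\ee
By Eq.~(\ref{parallel}), the protocol applied to large blocks simulates projective measurements
on a qubit with an amortized cost below $1.28$ bits, as found in Ref.~\cite{montina}. Here
Eq.~(\ref{ratio}) holds for every $\vec v$, so the simulation is exact for all states and all
block lengths without the random unitary.

\textit{Conclusion.}---
We have given a direct proof that an ontological theory with finite mutual information yields a
classical simulation with the one-shot and amortized costs stated in Ref.~\cite{montina}. One
private threshold takes the place of the recursive acceptance rule and of the Poisson process
in earlier general proofs. The two logarithms in Eq.~(\ref{one-shot}) have separate origins.
One arises in Eq.~(\ref{fine}), from the randomness of the threshold, and the other in
Eq.~(\ref{zipf}), from the unknown order of magnitude of the index. The more elaborate
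protocols of Refs.~\cite{braverman,li-elgamal,flamich,li-optimal} need only one logarithm,
which is optimal in general~\cite{braverman}. Our argument does not recover that refinement,
which is not needed for Eqs.~(\ref{one-shot}) and~(\ref{parallel}).

\end{document}
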